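# The Largest Possible Gain of Age-Optimal Sampling and Routing over a Single Route

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source that chooses each update's route after seeing the previous delay can achieve a lower Age of Information (AoI) than any of its routes achieves alone. Earlier work found the optimal policies and measured this gain on examples. This paper determines how large the gain can be, over all delay distributions and any number $N\ge2$ of routes. The system has one packet in flight, no preemption, instantaneous acknowledgments, and delays that are independent over time.

(i) For average AoI and always-available routes, the worst-case ratio of the best single route to the joint optimum lies between $1.13445$ and $1.1345$ for every $N\ge2$. The largest possible saving is thus between $11.85\%$ and $11.86\%$. Under an energy budget, with time sharing of single-route policies as the benchmark, the worst-case ratio lies between $1.1773$ and $1.178$.

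(ii) Even with i.i.d. link outages, every policy is matched by one that never observes a delay but runs on routes twice as fast, with the same energy per update. This holds for the power and for all monotone age penalties simultaneously, and the factor two cannot be lowered.

(iii) For the penalty $\Delta^\alpha$ with $\alpha\ge1$ and always-available routes, the worst-case ratio is of order $2^{\alpha/2}/\alpha$.

## I. Introduction

### A. Background

The AoI $\Delta(t)$ is the time since the newest update held by a monitor was generated [3]. Over one route with random delay, it can pay to wait before sampling again [4], [5], and a threshold rule is optimal for monotone age penalties [5], [6].

A terminal in a satellite–terrestrial network must also choose a route. Atasayar, Li, Arı and Uysal [1], [2] solved this joint problem, and [1] includes intermittent links, energy constraints and non-linear penalties. They found that a route with worse delay statistics can still lower the optimal cost.

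### B. Motivation

Joint optimization requires several live interfaces and a handover mechanism. A designer would like to know what this can buy before measuring any delay distribution.

The experiments in [1] range from no visible benefit, for linear age under a tight energy budget, to savings above $75\%$, for a truncated exponential penalty. Examples cannot show whether other distributions, or many more routes, would give far larger gains. We therefore ask: *by how much can joint sampling and routing outperform the best single route?*

### C. Related Works and Contributions

The closest works are [1], [2] and that of Lee and Wang [7], who derived the optimal waiting and channel-selection rules for average AoI over heterogeneous channels. Akar, Cosandal and Ulukus [8] compute the age distribution under threshold-based server selection. Pan et al. [9] treat a fast unreliable channel paired with a slow reliable one. These works optimize or evaluate a given network, and we know of no earlier bound on the gain over all networks.

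Constant-factor guarantees are known for randomized scheduling of many sources [10], which is a different problem. Our question asks for an adaptivity gap in the sense of [11]. The idea of comparing with a faster system comes from [12].

- **System Model:** We keep the model of [1] and take the worst case over its delay distributions and energy costs.
- **Solution Methodology:** We construct one explicit function that satisfies the Bellman inequality for every route whose stand-alone cost exceeds a given level. The resulting bounds do not depend on $N$. For general penalties we use a direct comparison of age paths.
- **Structural Results:** For persistent routes and linear age, we locate the largest gain to within $5\times10^{-5}$, and to within $7\times10^{-4}$ under an energy budget. We find its exact order for power penalties. For general penalties and intermittent links, we find the exact speed-up that replaces adaptation to delays.
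- **Counter-Intuitive Insights:** Two routes with two-point delays come within $5\times10^{-5}$ of the largest linear-age gain that any number of routes can provide. An energy budget raises the worst-case gain, even when the benchmark may time-share.

## II. System Model

### A. Routes, Delays and Energy

Route $k\in\{1,\dots,N\}$ has delay distribution $Q_k$ on $[0,\infty)$, with mean $0<\mu_k<\infty$. We write $\mathbb E_k$ for expectation over $Y\sim Q_k$. An update on route $k$ uses mean energy $e_k\ge0$. In the notation of [1], $e_k=C_s+G_k\mu_k$.

Update $i$ is delivered and acknowledged after a delay $Y_i$, with $Y_0=0$. The source then sees a nonempty set $\mathcal R_i$ of available routes. These sets are i.i.d., and each is independent of the past. A route is *persistent* if it is always available.

The source selects a route $R_i\in\mathcal R_i$ and a waiting time $Z_i\ge0$, after which it sends a fresh sample. Given the past, $Y_{i+1}\sim Q_{R_i}$. The time between samples is $X_i=Y_i+Z_i$.

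Policies may be randomized and history dependent. Their waits are bounded by a constant that may depend on the policy, as is true of the threshold policies of [1].

### B. Age Penalties

A *penalty* is a nondecreasing function $f:[0,\infty)\to[0,\infty)$. Its primitive $F(t)=\int_0^tf$ is convex. We always assume that $\mathbb EF(z+Y+Y')<\infty$ for all $z\ge0$ and independent delays $Y,Y'$ of any routes. For linear age this means finite variances.

The penalty accumulated between deliveries $i$ and $i+1$ is
$$q_i=F(X_i+Y_{i+1})-F(Y_i).$$

## III. Problem Formulation

Let $T_n=\mathbb E\sum_{i<n}(Z_i+Y_{i+1})$, so that $T_n\ge n\min_k\mu_k$. As in [1, Problem 2], the average penalty and the average power of a policy $\pi$ are
$$J(\pi)=\limsup_{n\to\infty}\frac{\mathbb E\sum_{i<n}q_i}{T_n},\qquad P(\pi)=\limsup_{n\to\infty}\frac{\mathbb E\sum_{i<n}e_{R_i}}{T_n}.$$

Let $\lambda^\star=\inf_\pi J(\pi)$. For a persistent route $k$, let $\lambda_k$ be the infimum over policies that use only route $k$.

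**Problem 1 (Gain over a Single Route).** Determine
$$\rho_N(f)=\sup\frac{\min_k\lambda_k}{\lambda^\star},$$
where the supremum is over all networks of $N$ persistent routes.

Now fix a budget $E_{\max}>0$, and let $\lambda^\star(E_{\max})=\inf\{J(\pi):P(\pi)\le E_{\max}\}$. The time-sharing benchmark $\bar\lambda(E_{\max})$ is the infimum of $\sum_jw_jJ(\pi_j)$ over finite convex combinations of single-route policies with $\sum_jw_jP(\pi_j)\le E_{\max}$.

**Problem 2 (Gain under an Energy Budget).** For $f(\Delta)=\Delta$, determine
$$\rho_N^{E}=\sup\frac{\bar\lambda(E_{\max})}{\lambda^\star(E_{\max})},$$
where the supremum is over all networks of $N$ persistent routes and all budgets.

It is convenient to charge the penalty to the sampling intervals. Define
$$\Gamma_k(x)=\mathbb E_k[F(x+Y)-F(Y)].$$
This function is nondecreasing and satisfies $\Gamma_k\ge F$. For linear age, $\Gamma_k(x)=x^2/2+\mu_kx$. Shifting the summation index gives
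$$\mathbb E\sum_{i<n}q_i=\mathbb E\sum_{i<n}\Gamma_{R_i}(X_i)+O(1),\qquad T_n=\mathbb E\sum_{i<n}X_i+O(1).\tag{1}$$

We use the standard verification argument of dynamic programming in the following form.

**Lemma 1.** *Let $V\ge0$ be nondecreasing, with $\mathbb E_kV(Y)<\infty$ for all $k$. Suppose that*
$$V(x)\le h_k(x)+\mathbb E_kV(Y)\qquad\text{for all }x\ge0\text{ and all }k.\tag{2}$$
*Then every policy satisfies $\mathbb E\sum_{i<n}h_{R_i}(X_i)\ge-\max_k\mathbb E_kV(Y)$.*

*Proof.* Since $X_i\ge Y_i$, we have $\mathbb Eh_{R_i}(X_i)\ge\mathbb EV(Y_i)-\mathbb EV(Y_{i+1})$. Sum over $i<n$. ∎

## IV. Main Results

### A. Linear Age

**Theorem 1.** *For $f(\Delta)=\Delta$ and every number $N\ge2$ of persistent routes,*
$$1.13445<\rho_N(f)\le1.1345,\qquad 1.1773<\rho_N^E\le1.178.$$

*Proof.* The upper bounds are proved in Section V and the lower bounds in Section VII-A. ∎

The largest possible savings are therefore about $11.9\%$ without a budget and $15.1\%$ with one.

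**Remark 1.** Outages only remove options. With intermittent links, the upper bounds therefore remain valid if the benchmark is computed as though every route were persistent. In particular, the factor $1.1345$ applies whenever the best stand-alone route is persistent.

### B. General Penalties and Intermittent Links

Call a policy *blind* if it has the following form:

- It draws $R_i$ from a distribution that depends only on $\mathcal R_i$.
- For $i\ge1$ it waits $Z_i=(b_{R_{i-1}}+b_{R_i})/2$, where $b_1,\dots,b_N\ge0$ are constants.

Such a policy never uses the value of a delay. The *network at speed $s$* has all delays divided by $s$, with the same availability and the same $e_k$. We write $J^{(s)}$ and $P^{(s)}$ for costs in that network.

**Theorem 2.** *Consider any network, possibly with intermittent routes, and any policy $\pi$.*

1. *There is a blind policy $\tilde\pi$ such that $P^{(2)}(\tilde\pi)\le P(\pi)$ and, simultaneously for every penalty, $J^{(2)}(\tilde\pi)\le J(\pi)$.*
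2. *For each penalty and each energy price $c\ge0$, some blind policy that follows a fixed priority list of routes has $J^{(2)}+cP^{(2)}\le J(\pi)+cP(\pi)$. If all routes are persistent, it uses one route and a constant wait.*

*Moreover, the factor two is optimal:*

3. *Let $1\le s<2$ and $f(\Delta)=(\Delta-1)_+$. For every $C$ there is a network of two persistent routes in which $J^{(s)}>C\lambda^\star$ for every policy whose route sequence is drawn in advance, independently of the delays. This holds even if the waits are adaptive.*

*Proof.* Parts 1 and 2 are proved in Section VI and part 3 in Section VII-B. ∎

Taking $f=\mathbf 1\{\Delta>a\}$ in part 1 shows that one blind policy does at least as well on every age-violation probability.

### C. Power Penalties

**Theorem 3.** *There are absolute constants $c_1,c_2>0$ such that, for every $\alpha\ge1$ and every number $N\ge2$ of persistent routes,*
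$$c_1\frac{2^{\alpha/2}}{\alpha}\le\rho_N(\Delta^\alpha)\le c_2\frac{2^{\alpha/2}}{\alpha}.$$

*Proof.* See Appendix B. ∎

Thus the largest gain in the $L^\alpha$ norm of the age is $1.134\ldots$ at $\alpha=1$ and tends to $\sqrt2$ as $\alpha\to\infty$.

## V. Proof of the Upper Bounds for Linear Age

Both bounds follow from one lemma, applied with two sets of constants.

| Case | $\rho$ | $\omega$ | $\tau$ | $K$ |
|---|---|---|---|---|
| A | 1.1345 | 1 | 0.008 | 0.2768 |
| B | 1.178 | 1.178 | 0 | 0.178 |

**Lemma 2.** *Let $f(\Delta)=\Delta$, let all routes be persistent, and let $c\ge0$ and $\Lambda>0$. In either case, if every single-route policy has $J+\omega cP\ge\rho\Lambda$, then every policy has $J+cP\ge\Lambda$.*

*Proof.* Divide all times by $\Lambda$ and replace $c$ by $c/\Lambda^2$, so that $\Lambda=1$. Set
$$y_0=0.3625,\qquad\beta_1=0.378,\qquad m=1+\tau,\qquad\kappa=\frac K{(m-\beta_1)^2},$$
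and define
$$\theta(\beta)=\frac K{K+(m-\beta)_+^2},\qquad U(y)=\sup_{\beta\ge\beta_1}\theta(\beta)(y-\beta)_+^2,$$
$$V(y)=2\tau(y-y_0)_++U(y).$$
The function $V$ is nondecreasing, vanishes on $[0,y_0]$, and is at most $2\tau y+y^2$.

Fix a route with mean delay $\mu$ and energy $e$, and put $\varepsilon=2ce$. We will show that
$$V(x)-x^2+2(1-\mu)x\le\mathbb EV(Y)+\varepsilon\qquad\text{for all }x\ge0.\tag{3}$$
This is (2) with $h_k(x)=2(\Gamma_k(x)+ce_k-x)$. Lemma 1 and (1) then give $J+cP\ge1$.

*Step 1: the right side of (3).* Let $\beta=\max\{\rho-\mu,\beta_1\}$, which lies in $[\beta_1,\rho]$. We claim that
$$\mathbb E(Y-\beta)_+^2+\omega\varepsilon\ge\beta^2.\tag{4}$$

Suppose first that $\beta=\rho-\mu$. Apply the hypothesis to the single-route policy $X=\max\{Y,\beta\}$:
$$\mu+\frac{\mathbb EX^2+\omega\varepsilon}{2\,\mathbb EX}\ge\rho.$$
This rearranges to $\mathbb E(X-\beta)^2+\omega\varepsilon\ge\beta^2$, which is (4). Otherwise $\beta=\beta_1$ and $\mu>\rho-\beta_1\ge2\beta_1$, so (4) follows from Jensen's inequality.

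In both situations $\mu\ge\rho-\beta$. By Jensen's inequality, the definition of $U$, and (4),
$$\mathbb EV(Y)+\varepsilon\ge M(\beta):=2\tau(\rho-\beta-y_0)_++\min\{\theta(\beta),1/\omega\}\,\beta^2.\tag{5}$$

*Step 2: the left side of (3).* Put
$$b=\beta+1-\rho,\qquad u=b+\tau.$$
Then $b\ge1-\mu$ and $u\le m$. The left side of (3) is at most $V(x)-x^2+2bx$. For $x\le y_0$ this is at most $b^2$. For $x>y_0$ it equals
$$u^2-2\tau y_0+U(x)-(x-u)^2.$$

Consider a term of the supremum defining $U$, with parameter $\beta'$. If $\beta'\ge u$, then $\theta(\beta')(x-\beta')_+^2\le(x-u)^2$. If $\beta_1\le\beta'<u$, then $\theta(\beta')<1$ and
$$\max_x\big\{\theta(\beta')(x-\beta')^2-(x-u)^2\big\}=\frac{\theta(\beta')}{1-\theta(\beta')}(u-\beta')^2=K\Big(\frac{u-\beta'}{m-\beta'}\Big)^2.$$
Because $u\le m$, the last expression is largest at $\beta'=\beta_1$. Hence
$$U(x)-(x-u)^2\le\kappa(u-\beta_1)_+^2.$$

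*Step 3: comparison.* Inequality (3) now follows from two inequalities in the single variable $\beta\in[\beta_1,\rho]$:
$$M(\beta)\ge b^2,\tag{6}$$
$$M(\beta)\ge u^2-2\tau y_0+\kappa(u-\beta_1)_+^2.\tag{7}$$
They are verified in Appendix A. ∎

Case A with $c=0$ gives $\rho_N(f)\le1.1345$. With $c>0$, it gives the same bound for the priced objective $J+cP$.

For the energy budget, note that $\bar\lambda$ is finite, convex and nonincreasing on $(0,\infty)$. Let $-c'\le0$ be a subgradient at $E_{\max}$. For a single-route policy $\pi'$ and any $E>P(\pi')$,
$$J(\pi')\ge\bar\lambda(E)\ge\bar\lambda(E_{\max})-c'(E-E_{\max}).$$
Letting $E\downarrow P(\pi')$ gives
$$J(\pi')+c'P(\pi')\ge\bar\lambda(E_{\max})+c'E_{\max}.$$

Apply Case B with $c=c'/\rho$. It shows that every policy $\pi$ satisfies
$$\rho J(\pi)+c'P(\pi)\ge\bar\lambda(E_{\max})+c'E_{\max}.$$
If $P(\pi)\le E_{\max}$, then $\rho J(\pi)\ge\bar\lambda(E_{\max})$. Therefore $\rho_N^E\le1.178$. ∎

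## VI. Proof of the Speed-Up Bound

For a penalty $f$, define
$$\phi_k(b)=\mathbb E_k[F(b+Y)-F(Y/2)].$$
This function is nonnegative, convex and continuous on $[0,\infty)$.

*Step 1: the cost of a blind policy.* Take a blind policy that uses route $k$ with overall probability $\eta_k$, and write its delays at speed two as $Y_i/2$. The variables $W_i=b_{R_{i-1}}+Y_i$ are i.i.d. In epoch $i\ge1$ the age rises from $Y_i/2$ to $(W_i+W_{i+1})/2$. The mean epoch length is therefore
$$\ell=\sum_k\eta_k(b_k+\mu_k/2).$$
Convexity gives $\mathbb EF((W_i+W_{i+1})/2)\le\mathbb EF(W_i)$. Hence
$$J^{(2)}\le\frac1\ell\sum_k\eta_k\phi_k(b_k),\qquad P^{(2)}=\frac1\ell\sum_k\eta_ke_k.\tag{8}$$

*Step 2: the choice of parameters.* Run $\pi$ on the original network, and put $B_i=Z_i+Y_i/2$. Choose a subsequence of horizons $n$ along which, for all sets $A$ and routes $k$,
$$\frac1n\sum_{i<n}\mathbb P(\mathcal R_i=A,\,R_i=k)\to\eta(A,k),\qquad\frac1n\sum_{i<n}\mathbb E[B_i\mathbf 1\{R_i=k\}]\to\gamma_k.$$
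Let $\eta_k=\sum_A\eta(A,k)$. The $B_i$ are uniformly integrable, because the waits are bounded and each delay has a mixture of the $Q_k$ as its law. So $\gamma_k=0$ whenever $\eta_k=0$. Set $b_k=\gamma_k/\eta_k$, with $0/0=0$.

Let $\tilde\pi$ use these $b_k$, and select $k$ from $A$ with probability $\eta(A,k)/\mathbb P(\mathcal R_0=A)$. This policy does not depend on $f$.

*Step 3: the cost of $\pi$.* We have
$$\sum_{i<n}(Z_i+Y_{i+1})=\sum_{i<n}(B_i+Y_{i+1}/2)+Y_n/2,$$
so $T_n/n\to\ell$ along the subsequence.

Lowering the age by $Y_i/2$ throughout epoch $i$ cannot increase the penalty. Thus $q_i\ge F(B_i+Y_{i+1})-F(Y_i/2)$. Summing and using $Y_0=0$ gives
$$\mathbb E\sum_{i<n}q_i\ge\mathbb E\sum_{i<n}\phi_{R_i}(B_i).$$
Apply Jensen's inequality to the terms with $R_i=k$, separately for each $k$, and pass to the limit. Terms with $\eta_k=0$ are nonnegative and may be dropped. We obtain
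$$J(\pi)\ge\frac1\ell\sum_k\eta_k\phi_k(b_k),\qquad P(\pi)\ge\frac1\ell\sum_k\eta_ke_k.\tag{9}$$
Together, (8) and (9) prove part 1.

*Step 4: priority lists.* Let $\lambda=J(\pi)+cP(\pi)$ and
$$\psi_k=\phi_k(b_k)+ce_k-\lambda(b_k+\mu_k/2).$$
By (9), $\sum_k\eta_k\psi_k\le0$. Keep the $b_k$, and always select the available route with the smallest $\psi_k$. The new route probabilities $\eta'_k$ satisfy
$$\sum_k\eta'_k\psi_k\le\sum_k\eta_k\psi_k\le0.$$
Applying (8) with $\eta'$ gives $J^{(2)}+cP^{(2)}\le\lambda$. This proves part 2. ∎

## VII. Extremal Networks

### A. Lower Bounds in Theorem 1

For linear age, the single-route solution of [5] implies, for $\beta\ge0$,
$$\mathbb E_k(Y-\beta)_+^2=\beta^2\quad\Longrightarrow\quad\lambda_k\ge\mu_k+\beta.\tag{10}$$
This also follows from Lemma 1 with $V(x)=(x-\beta)_+^2$ and $h(x)=x^2-2\beta x$.

Routes can be duplicated, so it suffices to take $N=2$. In both examples, route 1 has a short delay $a$ with probability $1-p$ and a long delay with probability $p$. The policy uses route 2 once after each long delay of route 1, and uses route 1 otherwise. It waits only after a delivery on route 2, for a time $w$.

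Each sample sent on route 1 starts a renewal cycle. Let $\mu_2\to0$ with $\mathbb E_2Y^2\to\sigma^2$. In the accounting (1), the mean cycle length and the mean cycle penalty tend to
$$\ell=\mu_1+pw,\qquad A=\tfrac12\mathbb E_1Y^2+\tfrac p2(\sigma^2+w^2)+\mu_1\big((1-p)a+pw\big).\tag{11}$$
Hence $J\to A/\ell$.

**No budget.** Route 1 has delay $25$ with probability $p=64/289$, and delay $6$ otherwise. Then $\mu_1=2950/289$, and (10) holds with $\beta=8$. Hence
$$\lambda_1\ge\Lambda:=5262/289>18.20761.$$

Route 2 has delay $\Lambda/\delta$ with probability $\delta^2$, and delay $0$ otherwise. Here (10) holds with $\beta=\Lambda/(1+\delta)$, so
$$\lambda_2\ge\Lambda\Big(\delta+\frac1{1+\delta}\Big)\ge\Lambda.$$

Take $w=187/32$ and let $\delta\to0$. Then $\sigma=\Lambda$, and (11) gives
$$\frac A\ell=\frac{24050+32(\Lambda^2+w^2)+1724\mu_1}{3324}<16.04972.$$
Therefore $\rho_2(f)\ge18.20761/16.04972>1.13445$.

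**With a budget.** Route 1 has delay $8$ with probability $p=9/25$, and delay $2$ otherwise. Then $\mu_1=4.16$, and (10) with $\beta=3$ gives $\lambda_1\ge7.16$. Route 2 has constant delay $\delta$. The energies are $e_1=\delta$ and $e_2=1$.

Put $c=7.16^2/2$. Since $\Gamma_2(x)+c\ge7.16x$, every single-route policy has $J+cP\ge7.16$. Therefore
$$\bar\lambda(E_{\max})\ge7.16-cE_{\max}.$$

Take $w=2$, and let $E_{\max}$ be the power of the two-route policy. As $\delta\to0$, (11) gives $\ell=4.88$ and $A=21.84$, while $E_{\max}\to p/\ell$. Thus
$$\rho_2^E\ge\frac{7.16\,\ell-cp}{A}=\frac{25.712992}{21.84}>1.1773.\qquad∎$$

### B. Optimality of the Factor Two

Fix $a\in(s/2,1)$ and a small $\delta>0$. Route 1 has delay $a$ with probability $\delta$. Route 2 has delay $2$ with probability $\delta^2$. Otherwise their delays are zero.

Consider the following policy at the original speed. After a zero delay, it waits $1-a$ and uses route 1. After a positive delay, it uses route 2 at once.

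The age exceeds $1$ in epoch $i$ only if $Y_i=2$ or $Y_{i+1}=2$. Each of these events has probability at most $\delta^3$, and the age never exceeds $4$. The mean epoch length is at least $(1-\delta)(1-a)$. Hence $\lambda^\star=O(\delta^3)$.

Now run the network at speed $s$, with a route sequence drawn in advance. Whichever routes carry two consecutive updates, their delays sum to at least $2a/s>1$ with probability at least $\delta^2$. Since $q_{i-1}\ge F(Y_i)$, we have
$$q_{i-1}+q_i\ge F(Y_i+Y_{i+1}).$$
With $\gamma=F(2a/s)/2>0$, it follows that $\mathbb E\sum_{i<n}q_i\ge(n-1)\gamma\delta^2$.

Also $q_i\ge F(Z_i+Y_{i+1})\ge Z_i+Y_{i+1}-3/2$, so $T_n\le\mathbb E\sum_{i<n}q_i+3n/2$. Therefore
$$J^{(s)}\ge\frac{\gamma\delta^2}{\gamma\delta^2+3/2}.$$
Letting $\delta\to0$ proves part 3 of Theorem 2. ∎

### C. Discussions

These networks share one mechanism. The main route suffers from consecutive long delays. The second route is almost always fast, but a rare very long delay or a high energy cost makes it poor for regular use. Sending one update on it after each long delay breaks up the bad pairs.

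For linear age, Theorem 1 shows that essentially no larger gain is possible by any mechanism. Steep penalties magnify the cost of consecutive long delays, which is consistent with the large savings reported in [1]. Theorem 2 shows that even those savings are no greater than what doubling the speed of one route would give.

## VIII. Conclusion

On persistent routes, with one packet in flight and no preemption, joint sampling and routing lowers the average AoI by less than $11.86\%$, and two routes can achieve $11.85\%$. For general monotone penalties, adapting to delays is worth a factor of exactly two in speed in the worst case.

The two constants in Theorem 1 are enclosed in short intervals, and we have not found closed forms for them. The sharp linear-age gain over priority lists on intermittent links also remains open.

## Appendix A. Proof of Inequalities (6) and (7)

For $\beta\in[\beta_1,m]$, put $t=\beta-\frac12$ and $D(t)=K+(m-\frac12-t)^2$. Multiplying by $D(t)$ verifies the identity
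$$\theta(\beta)\beta^2=H_0+H_1t+r(t)t^2,$$
where
$$H_0=\frac K{4D(0)},\qquad H_1=\frac{K+(2m-1)H_0}{D(0)},$$
$$r(t)=\frac{K-H_0+(2m-1)H_1-H_1t}{D(t)}.$$
The following rational numbers are rounded to the digits shown.

| Case | $H_0$ | $H_1$ | $r(-0.122)$ | $r(0)$ | $r(m-\frac12)$ | $\kappa$ |
|---|---|---|---|---|---|---|
| A | 0.129379 | 0.763276 | 1.508 | 1.726 | 1.933 | 0.697 |
| B | 0.103972 | 0.658813 | 1.440 | 1.712 | 2.266 | 0.460 |

For $r_0>0$, the inequality $r(t)\ge r_0$ says that a concave quadratic is nonnegative. It therefore holds on an interval if it holds at both ends. This gives the following bounds:

- On $[0,m-\frac12]$, we have $r\ge1.7>1+\kappa$ in both cases.
- On $[-0.122,0]$, we have $r\ge1.5$ in Case A and $r\ge1.4$ in Case B.

**Case A, $\beta\le m$.** Here $b=0.3655+t$ and $u=0.3735+t$, so $(u-\beta_1)_+\le t_+$. Also $2\tau y_0=0.0058$ and
$$M(\beta)\ge\theta(\beta)\beta^2+0.004352-0.016t.$$
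Hence
$$M(\beta)-b^2\ge0.00014-0.0163|t|+0.5t^2>0,$$
because $0.0163^2<0.00028$. This proves (6).

The left side of (7) minus its right side is at least
$$0.000028+(H_1-0.763)t+(r(t)-1)t^2-\kappa t_+^2.$$
This is positive for $t\ge0$. For $t<0$ it is at least $0.000028-0.0003|t|+0.5t^2$, which is also positive.

**Case A, $m\le\beta\le\rho$.** Now $M(\beta)=\beta^2>b^2$, which gives (6). The difference in (7) is concave in $\beta$, because $\beta^2-u^2$ is affine. It is nonnegative at $\beta=m$ by the previous step. At $\beta=\rho$ it equals
$$\rho^2-m^2+0.0058-K=0.00002625>0.$$

**Case B.** Here $\tau=0$ and $u=b=0.322+t$, so (7) implies (6). We check (7) for each term of
$$M(\beta)=\min\{\beta^2/\rho,\ \theta(\beta)\beta^2\}.$$

The function $\beta^2/\rho-b^2-\kappa(b-\beta_1)_+^2$ is concave. It is positive at $\beta=\beta_1$, where $b=0.2$. At $\beta=\rho$ it equals $\rho-1-K=0$. It is therefore nonnegative throughout.

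The second term matters only for $\beta\le1$, since $\theta=1$ beyond that point. On this range the difference in (7) is at least
$$0.00028+(H_1-0.644)t+(r(t)-1)t^2-\kappa t_+^2.$$
This is positive for $t\ge0$. For $t<0$ it is at least $0.00028-0.015|t|+0.4t^2$, which is positive because $0.015^2<0.000448$. ∎

## Appendix B. Proof of Theorem 3

Apply part 2 of Theorem 2 with $c=0$, and then double all times. This gives $1\le\rho_N(\Delta^\alpha)\le2^\alpha$, so it suffices to treat large $\alpha$. Put
$$\nu=\alpha+1,\qquad F(t)=t^\nu/\nu,\qquad\Lambda=2^{\nu/2}/\nu.$$
Below, $\nu$ exceeds a sufficiently large absolute constant.

### Upper bound

Rescale time so that $\min_k\lambda_k=800\Lambda$. We show that $\lambda^\star\ge1/2$.

Fix a route, let $Y,Y'$ be independent delays on it, and put $S=\max\{Y,0.05\}+Y'$. The policy $X=\max\{Y,0.05\}$ costs at most $20\,\mathbb EF(S)$. Hence
$$\mathbb ES^\nu\ge40\cdot2^{\nu/2}.\tag{12}$$

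Define the nondecreasing step function
$$v(y)=\begin{cases}0,&y<1/2,\\1.14^\nu,&1/2\le y<3/4,\\\Lambda/2,&y\ge3/4.\end{cases}$$
We claim that, for all $x\ge0$,
$$v(x)+\min\{x,2\}\le\mathbb E[F(x+Y)-F(x)]+\mathbb Ev(Y).\tag{13}$$

This is (2) with $V=F+v$ and $h_k(x)=\Gamma_k(x)-\min\{x,2\}$. Moreover,
$$x\le\min\{x,2\}+F(x)\le\min\{x,2\}+\Gamma_k(x),$$
so $2\Gamma_k(x)-x\ge h_k(x)$. Lemma 1 and (1) then give $\lambda^\star\ge1/2$. It remains to prove (13).

**Case 1: $x\ge1/2$.** Suppose that $\mathbb E(x+Y)^\nu\le\sigma^\nu$ for some $\sigma>0$. Put $\xi=\max\{1,(x+Y)/\sigma\}$, and define $\xi'$ from $Y'$ in the same way. Then $\mathbb E\xi^\nu\le2$ and $\xi+\xi'\le1+\xi\xi'$. Hence
$$S\le\sigma(\xi+\xi')-2x+0.05\le\max\{\sigma,\,2\sigma-2x+0.05\}\,\xi\xi',$$
and so
$$\mathbb ES^\nu\le4\max\{\sigma,\,2\sigma-2x+0.05\}^\nu.$$

For $(x,\sigma)=(1/2,1.15)$ and for $(x,\sigma)=(3/4,\sqrt2)$, the maximum is at most $\sqrt2$. This contradicts (12). Therefore
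$$\mathbb EF(\tfrac12+Y)>1.15^\nu/\nu,\qquad\mathbb EF(\tfrac34+Y)>\Lambda.$$

The function $\mathbb E[F(x+Y)-F(x)]$ is nondecreasing in $x$. For $x\ge1/2$ it is at least $1.15^\nu/\nu-1\ge1.14^\nu+2$. For $x\ge3/4$ it is at least $\Lambda-1\ge\Lambda/2+2$. This proves (13) in Case 1.

**Case 2: $x<1/2$.** Suppose that (13) fails. Then $x>0$ and, since $F(x)\le x$,
$$\mathbb E(x+Y)^\nu\le2\nu x,\qquad\mathbb Ev(Y)\le x.\tag{14}$$
We bound $\mathbb ES^\nu$ separately on the event $\mathcal B=\{Y,Y'\in[3/4,2]\}$ and on its complement.

On $\mathcal B$ we have $S^\nu\le2^{\nu-1}(Y^\nu+Y'^\nu)$. For $Y\le2$,
$$(x+Y)^\nu\ge(1+x/2)^\nu Y^\nu\ge\frac{\nu(\nu-1)x^2}8\,Y^\nu.$$
Thus (14) gives
$$\mathbb E[Y^\nu;\,Y\le2]\le\frac{16}{(\nu-1)x},\qquad\mathbb P(Y\ge3/4)\le\frac{2x}\Lambda.$$
By independence,
$$\mathbb E[S^\nu;\mathcal B]\le\frac{32\cdot2^\nu}{(\nu-1)\Lambda}=\frac{32\nu}{\nu-1}\,2^{\nu/2}.\tag{15}$$

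For the complement, let $g(y)$ equal $1$, $1.14$ and $\max\{1.4,y\}$ on the three intervals that define $v$. Then $g(y)^\nu\le1+v(y)+y^\nu$, so (14) gives $\mathbb Eg(Y)^\nu\le\nu+2$.

Take $y\le y'$, not both in $[3/4,2]$. The ratio $(0.05+y+y')/(g(y)g(y'))$ has the following upper bounds.

| Range | Upper bound |
|---|---|
| $y<1/2$ and $y'<3/4$ | $1.3$ |
| $1/2\le y\le y'<3/4$ | $1.55/1.14^2$ |
| $y<1/2$ and $y'\ge3/4$ | $1+0.55/1.4$ |
| $1/2\le y<3/4\le y'$ | $(1+0.8/1.4)/1.14$ |
| $y\ge3/4$ and $y'>2$ | $0.05/2.8+1/2+1/1.4$ |

Every entry is below $1.4$. Hence
$$\mathbb E[S^\nu;\mathcal B^c]\le1.4^\nu(\nu+2)^2=o(2^{\nu/2}).$$
Together with (15), this contradicts (12). So (13) holds, and $\rho_N(\Delta^\alpha)\le1600\Lambda$.

### Lower bound

Route 1 has delay $\sqrt2$ with probability $p=2^{-\nu/2}$. Route 2 has delay $\nu$ with probability $\delta=2^{\nu/2}\nu^{-\nu}\le p$. Otherwise their delays are zero.

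Consider a single-route policy and $i\ge1$. Since $X_i\ge Y_i$, on route 1 we have
$$\mathbb E\Gamma_1(X_i)\ge p^2\big[F(2\sqrt2)-F(\sqrt2)\big]\ge\Lambda/2.$$
On route 2 we have $\mathbb E\Gamma_2(X_i)\ge\delta F(\nu)=\Lambda$. Also $\Gamma_k(x)\ge F(x)\ge\Lambda(x-2)$ for all $x\ge0$. Therefore
$$\Lambda\,\mathbb EX_i\le\mathbb E\Gamma_k(X_i)+2\Lambda\le5\,\mathbb E\Gamma_k(X_i),$$
and $\lambda_k\ge\Lambda/5$ for both routes.

Now use both routes. After a zero delay, wait $1/\nu$ and use route 1. After a positive delay, use route 2 at once. Then $\mathbb P(Y_i>0)\le p$ and $\mathbb P(Y_i=\nu)\le p\delta=\nu^{-\nu}$. Two delays equal to $\sqrt2$ never occur in a row.

Split according to whether $Y_i$ and $Y_{i+1}$ are both zero, are $0$ and $\sqrt2$ in some order, include exactly one $\nu$, or both equal $\nu$. This gives
$$\mathbb E(X_i+Y_{i+1})^\nu\le\nu^{-\nu}+2p\Big(\sqrt2+\frac1\nu\Big)^\nu+2\nu^{-\nu}(\nu+\sqrt2)^\nu+\delta\nu^{-\nu}(2\nu)^\nu=O(1).$$
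Thus $\mathbb Eq_i=O(1/\nu)$, while the mean epoch length is at least $(1-p)/\nu$. Hence $\lambda^\star=O(1)$, and the ratio $\min_k\lambda_k/\lambda^\star$ is at least a constant multiple of $\Lambda$. Duplicating routes extends this to every $N\ge2$. ∎
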